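# Exact Multiset Recovery from Stochastic Aggregation in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregation in graph neural networks (GNNs) loses information, because different neighborhoods can have the same sum or mean. Wang and Karaletsos (2021) proposed stochastic aggregation (STAG), whose main theorem says that, for a suitable multiplicative noise, the *distribution* of one aggregator determines the multiset. We show that finitely many *samples* determine it, and we find how many are needed. For one fixed noise law, every multiset of $N$ nonzero vectors, in any dimension, is recovered exactly and almost surely from $N+1$ samples of its weighted sum. The decoder knows neither the weights nor $N$, and a single sample separates any two given multisets without error. For $N\ge2$, no noise law achieves such recovery with $N$ samples. We also give an explicit noise family for which $N+1$ finite-precision samples are decoded in polynomial time with high probability.

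## 1 Introduction: Injectivity in Distribution and its Limitations

A GNN compresses the features of each neighborhood into one vector, and its expressiveness depends on how much survives this step (Xu et al., 2019). With real features, at least $N$ continuous deterministic aggregators are needed to tell apart multisets of size $N$ (Corso et al., 2020). STAG (Wang and Karaletsos, 2021) avoids this bound by giving each message a random weight, so that one aggregator produces a whole distribution.

This guarantee has two limitations. First, a network sees only finitely many samples, and two different distributions can be arbitrarily hard to tell apart. Second, injectivity provides no way to read the multiset back.

We remove both limitations by choosing the noise for its arithmetic properties. This paper makes three contributions:

- We prove that distinct multisets can be given mutually singular output laws, and that $N+1$ samples recover a multiset of size $N$ with probability one (Theorem 1). The noise can be arbitrarily close to any prescribed scalar noise.
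- We prove that $N+1$ is optimal over all noise laws and all Borel decoders (Theorem 2).
- We attain $N+1$ samples in polynomial time, with error linear in the error of the input (Theorem 3).

## 2 Preliminaries

### 2.1 Multisets

Multisets are finite and nonempty. We write $X=\{x_1,\dots,x_N\}$ for a multiset in $\mathbb R^C$, and also for the $N\times C$ matrix with these rows. Repetitions are allowed. A zero vector is invisible to a weighted sum, so elements are nonzero except in Theorem 3.

### 2.2 Stochastic Aggregators

For a law $q$ on $\mathbb R^C$, the perturbed multiset is $\xi_q(X)=\{z_j\odot x_j\}$, with independent $z_j\sim q$. *Scalar noise* is the special case in which all channels share one weight. Then $m$ independent samples of $\operatorname{SUM}(\xi_q(X))$ are the rows of

$$S=ZX,\qquad Z\in\mathbb R^{m\times N}\text{ with i.i.d. entries.}$$

### 2.3 Decoders

A *decoder* is a Borel map from the samples to a multiset or a rejection symbol $\bot$. It may depend on $q$. It does not see $Z$.

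## 3 Related Work

### 3.1 Expressive Aggregation in GNNs

Amir et al. (2023) obtain deterministic injective sums with $2NC+1$ outputs by transforming the elements nonlinearly first. Random node features increase expressiveness at the level of graphs (Abboud et al., 2021). DropGNN (Papp et al., 2021) analyzes finitely many runs with dropout. In a neighborhood of size $N$, with failure probability $\delta$, it sees every single-node deletion in $O(N\log(N/\delta))$ runs. With $O(N^2+N\log(N/\delta))$ runs it also recognizes these deletions by their frequency.

### 3.2 Linear Forms with Unobserved Weights

Marcinkiewicz (1939) showed that for non-Gaussian i.i.d. weights with all moments, the law of $\sum_jz_jx_j$ determines the nonzero numbers $|x_j|$. Azadkia and Balabdaoui (2024) give a condition under which it determines the signs too, and Balabdaoui et al. (2025) survey the subject. These identifiability results use the entire law.

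The closest result on exact recovery is that of Behr and Munk (2017), for weights in a finite alphabet. They require distinct weight vectors to give distinct sums, which excludes repeated elements. Their explicit recovery procedure waits for $N$ prescribed weight patterns, which takes $\Omega(N\log N)$ i.i.d. samples on average. For random instances of the related hidden subset sum problem, Nguyen and Stern (1999) introduced the orthogonal lattice method, and Coron and Gini (2020) reach polynomial time with $O(N^2)$ samples. Hsu et al. (2017) use lattice reduction with $N+1$ samples, but there the rows of $Z$ are known up to order.

Our results need $N+1$ samples, keep all weights hidden, and impose no separation or genericity condition on the multiset.

## 4 Theory: Transcendental Noise

The choice of noise matters, as Table 1 shows.

| Noise | Multisets | Why the laws of SUM agree |
|---|---|---|
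| Any Gaussian | $\{1,5,6\}$; $\{2,3,7\}$ | Equal sums and equal sums of squares |
| $\operatorname{Uniform}(0,1)$ | $\{1,2,-3\}$; $\{-1,-2,3\}$ | Replace each $z_j$ by $1-z_j$ |
| Independent channels | $\{(1,1),(2,2)\}$; $\{(1,2),(2,1)\}$ | Product laws with equal marginals |

**Table 1. Familiar noise laws confuse multisets.** The second row is the noise used in the proof of Wang and Karaletsos, so that proof does not cover signed features. Their existence statement is true, and follows from Theorem 1 below.

We use noise whose values satisfy no polynomial relations.

**Definition 1.** A law $q$ on $\mathbb R$ is *transcendental* if it has no atoms and $q(A)=1$ for some Borel set $A$ that is algebraically independent over $\mathbb Q$.

Von Neumann (1928) proved that the numbers

$$\omega(t)=\sum_{k\ge0}2^{\,2^{\lfloor kt\rfloor}-2^{k^2}},\qquad t>0,$$

form an algebraically independent family. Thus $\omega(t)$, with $t$ uniform on a bounded interval of positive numbers, is an explicit transcendental noise.

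**Lemma 1.** *For every law $\nu$ on $\mathbb R$ and every $\varepsilon>0$, there are a transcendental law $q$ and a coupling of $z\sim\nu$ and $z'\sim q$ with $|z-z'|\le\varepsilon$.*

All proofs are in the Supplementary Material.

## 5 $N+1$ Samples Recover the Multiset

Our starting point is the following statement.

**Theorem 1 from Wang and Karaletsos (2021), paraphrased.** *There are an aggregator $\rho$ and a noise law $q$ for which the law of $\rho(\xi_q(X))$ determines the multiset $X\subset\mathbb R^C\setminus\{0\}$.*

We replace the law by a finite sample.

**Theorem 1.** *Let $q$ be a transcendental scalar noise, let $C\ge1$, and let $\rho$ be $\operatorname{SUM}$ or $\operatorname{MEAN}$.*

*(a) If $X\ne Y$, the laws of $\rho(\xi_q(X))$ and $\rho(\xi_q(Y))$ are mutually singular.*

*(b) For each $m\ge2$ there is a decoder with the following property. For every multiset $X\subset\mathbb R^C\setminus\{0\}$, given $m$ independent samples of $\rho(\xi_q(X))$, it almost surely returns $X$ if $|X|<m$, and $\bot$ if $|X|\ge m$.*

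One can therefore draw samples until the decoder first accepts. Almost surely this happens at sample $|X|+1$, and the answer is $X$.

Part (a) adapts a classical idea, that measures on independent sets have singular convolutions (Rudin, 1962, Chapter 5). Del Junco and Lemańczyk (1992) have a related result for integer dilations. The main new statement is (b). It does not follow from (a), because the decoder must exclude uncountably many competitors at once, including multisets built from the sampled weights.

A finite table of weights already works with high probability.

**Corollary 1.** *Draw $K$ independent numbers from any atomless law, such as a Gaussian, and let $q$ be uniform on them. For almost every table there is a decoder that recovers each multiset of size at most $N$ from $N+1$ samples of $\operatorname{SUM}$, with failure probability at most $2(N+1)^5/K$.*

With vector noise, it is enough to observe one real number more than the multiset contains.

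**Corollary 2.** *There is a law $q$ on $\mathbb R^C$ such that, for every $N$, one decoder recovers each multiset of size at most $N$ almost surely from $NC+1$ samples of the scalar $\sum_j\langle z_j,x_j\rangle$.*

Wang and Karaletsos also ask whether STAG can surpass the Weisfeiler–Lehman test. The argument for (a) shows that one pass through three linear layers does so.

**Corollary 3.** *Consider finite simple graphs with nonzero node features and no isolated nodes. Put $h^{(0)}_v=x_v$ and*

$$h_v^{(l)}=h_v^{(l-1)}+\sum_{u\in\mathcal N(v)}z^{(l)}_{vu}h_u^{(l-1)},\qquad l=1,2,3.$$

*Let all weights be independent, with $z^{(l)}_{vu}$ distributed as $\omega(t)$ for $t$ uniform on $(l-1,l)$. Then non-isomorphic attributed graphs give mutually singular laws of $\sum_vh_v^{(3)}$.*

## 6 $N$ Samples Are Not Enough

If $Z$ were known and invertible, $N$ samples would suffice. Hiding the weights costs exactly one more.

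**Theorem 2.** *Let $N\ge2$, let $q$ be any law on $\mathbb R^C$, and take any decoder that uses $m\le N$ independent samples of $\operatorname{SUM}$ or $\operatorname{MEAN}$. On some multiset of $N$ nonzero vectors it fails with probability at least $(36N)^{-2N}$. If $m<N$, or if the first marginal of $q$ has no atoms, it fails almost surely on some such multiset.*

For transcendental noise, the best worst-case success probability therefore jumps from zero to one between $N$ and $N+1$ samples.

## 7 Recovery Takes Polynomial Time

Theorem 1 uses exact real numbers and gives no efficient decoder. A second construction deals with both points.

Fix $N$ and $\delta\in(0,1/2)$, and put $K=\lceil16(N+1)^6/\delta\rceil$. Draw one seed $\theta$ uniformly from $[0,1]$ and give it to the decoder. Let $q_\theta$ be the scalar noise

$$z=\frac{K^2}{(\theta+a)^2}\in[1/4,1],\qquad a\text{ uniform on }\{K,\dots,2K-1\}.$$

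The integers $a$ are independent for each element and each sample, and they stay hidden.

**Theorem 3.** *There are a deterministic algorithm and a bound $L\le2^{\operatorname{poly}(N,\log(C/\delta))}$ with the following property. For every multiset $X$ of $N$ vectors in $[-1,1]^C$, with probability at least $1-\delta$ over the seed and the weights, the following holds for all integers $b\ge1$.*

*Given $\theta$ and $N+1$ samples of $\operatorname{SUM}(\xi_{q_\theta}(X))$, each to accuracy $2^{-b}$, the algorithm returns $N$ vectors which, after reordering, are within $L2^{-b}$ of those of $X$. Its running time is $\operatorname{poly}(N,C,\log(1/\delta),b)$.*

Zero vectors are allowed here, so only an upper bound on the size is needed. The number of bits lost does not depend on $b$ or on how close the elements are.

Letting $b\to\infty$ gives an exact decoder. The proof of Theorem 2 uses the same distribution of multisets for every noise law, so it also covers a random seed. Hence $N+1$ is again optimal when $N\ge2$ and $\delta<(36N)^{-2N}$.

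## 8 Discussion

One stochastic aggregator can retain a whole neighborhood of size $N\ge2$, and exactly $N+1$ samples are needed to read it. The guarantees hold for each multiset chosen independently of the noise. They rely on designed noise, and Table 1 shows that some design is necessary.

Theorem 3 loses polynomially many bits, so it does not promise accuracy in standard floating-point arithmetic. We leave open whether a few more samples allow $L$ itself to be polynomial, and whether a trained network can learn such a decoder.

---

# Supplementary Material

## 9 Theorems and Proofs

### 9.1 Existence of the Noise

*Proof of Lemma 1.* The function $\omega$ is positive and strictly increasing. Choose positive rationals $\alpha,\beta$ with $\alpha+\beta\omega(2)\le\varepsilon$, and disjoint open intervals $J_k\subset[1,2]$ for $k\in\mathbb Z$. Given $z$, put $k=\lfloor z/\alpha\rfloor$ and $z'=k\alpha+\beta\omega(t)$, with $t$ uniform on $J_k$.

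Then $|z-z'|\le\varepsilon$, and $z'$ has no atoms. Its possible values form a Borel set. They are nonconstant rational affine images of distinct numbers $\omega(t)$, so they are algebraically independent. ∎

### 9.2 Exact Recovery

Let $A\subset\mathbb R$ be algebraically independent over $\mathbb Q$. Call a matrix *admissible* if its entries are distinct elements of $A$. Every square submatrix of an admissible matrix is invertible.

**Lemma 2.** *Let $m\ge2$, and let $X\in\mathbb R^{n\times C}$ have nonzero rows. There is a set $E\subset A$ with $|E|\le nm(n+m-1)$ and the following property.*

*Suppose that $Z\in A^{m\times n}$ and $W\in A^{m\times(m-1)}$ are admissible, that $Z$ has no entry in $E$, and that $ZX=WY$ for a real matrix $Y$ with rows $y_k$. Then, for each $i$,*

$$\{(W_{ik},y_k):y_k\ne0\}=\{(Z_{ij},x_j):1\le j\le n\}.\tag{1}$$

The matrix $W$ may share entries with $Z$ and with $E$.

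*Proof.* **Step 1: the equality persists when $Z$ varies.** Define $\ell(Z,W)\in\mathbb R^n$ by $\ell_j=\det[\,W\mid Z_{\cdot j}\,]$. If $ZX=WY$ for some $Y$, then $\ell^\top X=0$.

Let $V$ be the real span of the vectors $\ell(Z,W)$ over all pairs of admissible matrices for which such a $Y$ exists. Its dimension $r$ is less than $n$, since $X\neq0$. Choose $r$ pairs whose vectors $\ell^1,\dots,\ell^r$ are a basis of $V$, and let $E$ consist of all entries of these pairs. This set has the stated size.

Now take $Z,W,Y$ as in the statement. Replace each number $Z_{ij}$ by an indeterminate $t_{ij}$, both in $Z$ and wherever it occurs in $W$. This gives matrices $t=(t_{ij})$ and $W(t)$. The minors of order $r+1$ of

$$[\,\ell^1\mid\dots\mid\ell^r\mid\ell(t,W(t))\,]$$

are polynomials in $t$ over the field generated by $A\setminus\{Z_{ij}\}_{i,j}$. They vanish at $t=Z$. The entries of $Z$ are algebraically independent over that field, so the minors vanish identically. Thus $\ell(t,W(t))\in V$ for all real $t$, and

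$$\det[\,W(t)\mid tX_{\cdot c}\,]\equiv0\qquad(c=1,\dots,C).\tag{2}$$

**Step 2: entries cannot change rows.** Suppose that $t_{ij}$ occurs in $W(t)$ at position $(i',k)$, with $i'\ne i$. Choose $c$ with $X_{jc}\ne0$. The coefficient of $t_{ij}^2$ in (2) is $\pm X_{jc}$ times the minor of $W(t)$ obtained by deleting rows $i,i'$ and column $k$. An empty minor equals $1$. This minor is nonzero at $t=Z$, contradicting (2). So row $i$ of $W(t)$ depends only on row $i$ of $t$.

**Step 3: the solution is constant.** On a small open box around $Z$, all maximal minors of $W(t)$ are nonzero. By (2), there is a unique $Y(t)$ with $W(t)Y(t)=tX$.

The equations other than the $i$th already determine $Y(t)$. By Step 2, they do not involve row $i$ of $t$. Since this holds for every $i$, the matrix $Y(t)$ is constant and equals $Y$. Therefore

$$\sum_kW_{ik}(t)\,y_k\equiv\sum_jt_{ij}x_j\qquad\text{for every }i.$$

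Compare coefficients. Since $x_j\ne0$, each $t_{ij}$ occurs in row $i$ of $W(t)$, at a position $k$ with $y_k=x_j$.

The rows of $Y$ thus consist of the multiset $X$ and a remaining multiset $\{u_1,\dots,u_e\}$, where $e=m-1-n\ge0$. The constant terms give $\sum_{l=1}^ew_{il}u_l=0$ for each $i$, where the $w_{il}$ are the remaining entries of row $i$ of $W$, suitably ordered. The $m\times e$ matrix $(w_{il})$ is admissible, so it has rank $e$. Hence all $u_l$ vanish, which proves (1). ∎

**Lemma 3.** *For every finitely generated field $\mathbb F\subset\mathbb R$, there is a finite set $E\subset A$ such that $A\setminus E$ is algebraically independent over $\mathbb F$.*

*Proof.* Suppose that $r$ disjoint finite subsets of $A$ are each algebraically dependent over $\mathbb F$, and let $U$ be their union. Then

$$|U|\le\operatorname{trdeg}_{\mathbb Q}\mathbb F(U)\le\operatorname{trdeg}_{\mathbb Q}\mathbb F+|U|-r.$$

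So $r$ is bounded. Take a family with $r$ maximal, and let $E$ be its union. ∎

**Theorem 1 (restated).** *Under transcendental noise, distinct multisets have mutually singular laws. From $m\ge2$ samples, one decoder almost surely returns $X$ if $|X|<m$, and $\bot$ otherwise.*

*Proof.* The map $X\mapsto\{x/|X|:x\in X\}$ is a size-preserving bijection that reduces MEAN to SUM. We therefore treat SUM. By inner regularity, we may take $A$ to be $\sigma$-compact.

(a) Apply Lemma 3 to the field generated by the coordinates of $X$ and $Y$. Let $B_X$ be the set of sums $\sum_jz_jx_j$ with distinct $z_j\in A\setminus E$, and define $B_Y$ likewise. These sets are $\sigma$-compact. They carry the respective laws, because $q$ has no atoms.

At a common point of $B_X$ and $B_Y$, linear independence over the field would force each element of $A\setminus E$ to have the same vector coefficient in both sums. This would give $X=Y$. So the sets are disjoint.

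(b) Given $S$, look for an admissible $W\in A^{m\times(m-1)}$ and a real $Y$ with $S=WY$. Return the nonzero rows of $Y$. Return $\bot$ if there is no such pair, or if $S=0$.

The choice can be made Borel. The set of solutions $(S,W,Y)$ is a countable union of compact sets. Take the first of these with a nonempty section over $S$, and the lexicographically least point of that section.

Let $S=ZX$. Almost surely, $Z$ is admissible and avoids the finite set of Lemma 2. By (1), every solution then has exactly $X$ as its multiset of nonzero rows. If $|X|\ge m$, no solution can exist. If $|X|<m$, a solution is obtained by padding $Z$ with unused elements of $A$ and $X$ with zero rows, and $S\neq0$ since $Z$ has full column rank. ∎

*Proof of Corollary 1.* A nonzero polynomial vanishes with probability zero at independent atomless variables. So the table $A$ is almost surely algebraically independent.

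Use the decoder above with $m=N+1$. We may assume $K\ge mN$, since otherwise the bound is trivial. The decoder can fail only if $Z$ repeats an entry or meets $E$, and $|E|\le2mN^2$. This has probability at most $(mN)^2(\tfrac12+2N)/K\le2m^5/K$. ∎

*Proof of Corollary 2.* Take $z=(\omega(t),\omega(t+1),\dots,\omega(t+C-1))$, with $t$ uniform on $(0,1)$. Fix a $\sigma$-compact set of such vectors with full measure, and call its members blocks.

Put $m=NC+1$. The decoder writes the samples as $Wy$, where $y\in\mathbb R^{NC}$, each row of $W$ consists of $N$ blocks, and all blocks are distinct. It splits $y$ into $N$ vectors and returns the nonzero ones. A solution exists almost surely by padding, and a Borel choice exists as before.

Apply Lemma 2 to the column listing the nonzero coordinates of $X$. Almost surely, (1) shows that every weight in the first row has the same coefficient in both representations. A weight determines its block and its position in that block. Hence the nonzero vectors agree. ∎

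*Proof of Corollary 3.* Apply Lemma 3 to the field generated by the features of two graphs. As in Theorem 1(a), outputs with distinct weights outside $E$ can agree only if they agree as polynomials in those weights. The value of a weight identifies its layer. It remains to read the graph from the polynomial.

The quadratic monomial $z^{(3)}_{tv}z^{(1)}_{uw}$ occurs exactly when $v=u$. These monomials define a bipartite graph on the weights of layers 1 and 3, with one connected component for each node. The cubic monomials $z^{(3)}_{tv}z^{(2)}_{vu}z^{(1)}_{uw}$ show which nodes are adjacent. The coefficient of the linear monomial $z^{(3)}_{tv}$ is $x_v$. ∎

### 9.3 The Lower Bound

**Theorem 2 (restated).** *For $N\ge2$ and $m\le N$, every decoder fails on some multiset of size $N$ with probability at least $(36N)^{-2N}$. The probability is one if $m<N$ or the first marginal is atomless.*

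*Proof.* At fixed size, SUM and MEAN are equivalent. Restricting to multiples of the first coordinate vector reduces the problem to $C=1$.

Write $[x]$ for the multiset of coordinates of $x\in\mathbb R^N$, and $D$ for the decoder. Put

$$G_Z=\{x\in[-1,1]^N:D(Zx)=[x]\},\qquad f(Z)=2^{-N}\operatorname{vol}G_Z.$$

It suffices to bound the average failure probability $1-\mathbb Ef(Z)$ from below.

**Deficient rank.** If $\operatorname{rank}Z<N$, each line parallel to a kernel vector meets $G_Z$ in at most $N!$ points. So $f(Z)=0$. This settles $m<N$, and we now assume $m=N$.

**Atomless noise.** The substitution $s=Zx$ gives

$$\mathbb Ef(Z)\le2^{-N}\int\mathbb E\Big[|\det Z|^{-1}\,\mathbf 1\{\det Z\ne0,\ [Z^{-1}s]=D(s)\}\Big]\,ds.$$

For fixed $s\ne0$, the event requires $Zy=s$ for one of finitely many orderings $y$ of $D(s)$. This has probability zero, so $\mathbb Ef(Z)=0$.

**General noise.** Put $\beta=1/(18N)$. If some atom has mass at least $\beta/2$, the first two columns of $Z$ agree with probability at least $(36N)^{-2N}$, and we are done.

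Otherwise let $I$ be a shortest closed interval with $q(I)\ge\beta$. It exists by tightness, and its length $r$ is positive. An interval of length $8Nr$ is covered by $9N$ closed intervals shorter than $r$, so it has mass at most $1/2$.

Condition on rows $2,\dots,N$, and let $M_j$ be the cofactors of the first row. If they all vanish, then $f(Z)=0$. Otherwise choose $j_1$ maximizing $|M_j|$, and some $j_2\ne j_1$. Write

$$\det Z=M_{j_1}(Z_{1j_1}-z_0),$$

where $z_0$ does not depend on $Z_{1j_1}$.

Form $Z'$ from $Z$ by redrawing $Z_{1j_2}$ from $q(\cdot\mid I)$ whenever it lies in $I$. Then $Z'$ has the same conditional law as $Z$. Let $\tau=Z'_{1j_2}-Z_{1j_2}$. With conditional probability at least $\beta\cdot\frac12\cdot\frac12$,

$$0<|\tau|\le r\qquad\text{and}\qquad|Z_{1j_1}-z_0|\ge4Nr.$$

On this event, $Z'=ZU$ with $U=\mathrm{Id}+\tau Z^{-1}e_1e_{j_2}^\top$. The vector $\tau Z^{-1}e_1=(\tau M_j/\det Z)_j$ has entries of size at most $1/(4N)$. Thus $\det U\ge7/8$, and $U$ maps the cube into its dilate by $1+1/(4N)$.

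The matrix $U$ differs from the identity in exactly one column, so it is not a permutation matrix. If $x\in G_{Z'}$ and $Ux\in G_Z$, then $[x]=D(Z'x)=[Ux]$, which confines $x$ to finitely many proper subspaces. Hence $G_Z$ and $UG_{Z'}$ are disjoint up to a null set, and

$$f(Z)+\tfrac78f(Z')\le\big(1+\tfrac1{4N}\big)^N\le e^{1/4}.$$

It follows that $f(Z)+f(Z')\le\frac87e^{1/4}<\frac32$ on this event. Taking expectations,

$$1-\mathbb Ef(Z)\ge\beta/16\ge(36N)^{-2N}.\qquad∎$$

### 9.4 The Polynomial-Time Decoder

Put $m=N+1$ and $d=2N^2$. Let $a_{ij}$ be the hidden integers, and let $T$ be an indeterminate. Define

$$Z(T)=\big((T+a_{ij})^{-2}\big)_{ij},\qquad P_i=\prod_j(T+a_{ij})^2,\qquad\Pi=\prod_iP_i.$$

Write $Z_{-i}$ for $Z(T)$ without row $i$, and put

$$F_i=\det Z_{-i}\cdot\prod_{k\ne i}P_k,\qquad h_i^*=(-1)^iP_iF_i.$$

These are integer polynomials. Cofactor expansion gives $\sum_ih_i^*Z_{ij}=0$ for each $j$. Moreover, $\deg h_i^*\le d$ and $\|h^*\|_1\le m!\,(2K)^d$. Norms of polynomials always refer to their coefficients.

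For an $m\times N$ array $y$ of scalars or vectors, put

$$f_i^y(T)=\sum_jy_{ij}(T+a_{ij})^{-2}.$$

The next lemma shows that the single relation $h^*$ reveals the hidden integers and aligns them across samples. Subspace methods for blind channel identification use left kernels in a similar way (Moulines et al., 1995).

**Lemma 4.** *With probability at least $1-\delta/2$, both of the following hold.*

*(i) The $a_{ij}$ are distinct, each $h_i^*$ is nonzero, and its multiple roots are exactly $-a_{i1},\dots,-a_{iN}$.*

*(ii) A real array $y$ satisfies $\sum_ih_i^*f_i^y=0$ if and only if $y_{ij}$ does not depend on $i$.*

*Proof.* First regard the $a_{ij}$ as indeterminates. Put $u_{ij}=T+a_{ij}$ and $G=\prod_{i,j}u_{ij}\prod_iF_i$. We claim that $G$ is squarefree as a polynomial in $u$.

No variable $u_{kj}$ divides $F_i$, since each is absent from some monomial of $F_i$. The maximal minors of a generic $m\times N$ matrix are irreducible and pairwise non-proportional, so their product is squarefree. The map $u\mapsto(u_{ij}^{-2})$ is locally biholomorphic where all coordinates are nonzero. A repeated factor of $\prod_iF_i$ would therefore give a hypersurface on which the product of the generic minors vanishes together with its gradient. This is impossible, which proves the claim.

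Hence $G$ is squarefree in $\mathbb C[a,T]$ and, by Gauss's lemma, in $\mathbb C(a)[T]$. Its total degree is $mN(2N-1)\le2m^3$. So $\operatorname{Res}_T(G,\partial_TG)$ is a nonzero polynomial in $a$ of degree at most $8m^6$. By the Schwartz–Zippel lemma, it vanishes at the sampled integers with probability at most $8m^6/K\le\delta/2$.

Assume that it does not vanish. Then the specialized $G$ has only simple roots, and each $F_i$ keeps its generic degree in $T$. This proves (i).

Next subtract the first column of $Z_{-1}$ from the others and expand at infinity:

$$\det Z_{-1}=(-2)^{N-1}\det\big[\,1,\ a_{k2}-a_{k1},\ \dots,\ a_{kN}-a_{k1}\big]_{k\ne1}\;T^{1-3N}+O(T^{-3N}).\tag{3}$$

The displayed coefficient is a nonzero polynomial in $a$. It is the leading coefficient of $F_1$, so it is nonzero at the sampled integers.

The "if" part of (ii) follows from $\sum_ih_i^*Z_{ij}=0$. For the converse, $h^*$ spans the left kernel of $Z(T)$, so $f^y=Z(T)g$ for some $g\in\mathbb R(T)^N$.

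The vector $g$ has no finite pole. At $-a_{ij}$, the rows other than $i$ are regular, and they form an invertible matrix because $F_i(-a_{ij})\ne0$. At any other complex point, all rows are regular and some $F_i$ is nonzero. So $g$ is polynomial. Since $f^y=O(T^{-2})$, Cramer's rule and (3) give $\deg g_j\le N-1$.

Compare the principal parts of $f_i^y=\sum_jg_j(T+a_{ij})^{-2}$ at $-a_{ij}$. This gives

$$g_j(-a_{ij})=y_{ij},\qquad g_j'(-a_{ij})=0.$$

Thus $g_j'$ has $N+1$ distinct zeros. So $g_j$ is constant, and $y_{ij}=g_j$. ∎

**Theorem 3 (restated).** *With probability at least $1-\delta$, for every $b$, the multiset is recovered to accuracy $L2^{-b}$ in polynomial time from the seed and $N+1$ samples of accuracy $2^{-b}$.*

*Proof.* Put $\eta=2^{-b}$. Let $x$ also denote the array $x_{ij}=x_j$. After division by $K^2$, the samples are $s_i=f_i^x(\theta)$. We are given rationals $\tilde\theta\in[0,1]$ and $\tilde s_i$, of polynomial bit length, with entrywise error at most $\eta$.

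**The algorithm.** Identify $h\in\mathbb Z[T]^m$ of degree at most $d$ with its coefficient vector in $\mathbb Z^\kappa$, where $\kappa=m(d+1)$. Put $H=C(2+dN)\,m!\,(2K)^d$.

1. Compute an LLL-reduced basis $w_1,\dots,w_\kappa$ of the lattice of vectors
$$\Big(h,\ \eta^{-1}\sum_ih_i(\tilde\theta)\tilde s_i\Big).$$
Let $k$ be the last index whose Gram–Schmidt vector $w_k^\perp$ has length at most $H$. Select the polynomial parts $h^{(1)},\dots,h^{(k)}$ of $w_1,\dots,w_k$.

2. For each $i$, compute the set $B_i$ of integers $a$ such that $(T+a)^2$ divides every $h_i^{(l)}$.

3. Introduce variables $y_{i,a}\in[-1,1]^C$ for $a\in B_i$, and put $f_i=\sum_{a\in B_i}y_{i,a}(T+a)^{-2}$. Minimize the largest absolute value among the coefficients of the polynomials $\sum_ih_i^{(l)}f_i$ and the entries of the vectors $f_i(\tilde\theta)-\tilde s_i$.

4. Return the vectors $y_{1,a}$, padded with zeros to size $N$.

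The algorithm aborts if a step is undefined or some $|B_i|$ exceeds $N$. Step 1 follows the orthogonal lattice idea of Nguyen and Stern (1999).

By Lenstra, Lenstra and Lovász (1982), a reduced basis is computable in polynomial time and satisfies $\|w_l\|_2\le2^{(k-1)/2}\|w_k^\perp\|_2$ for $l\le k$. They also factor rational polynomials in polynomial time, which handles step 2. Step 3 is a rational linear program of polynomial size. This proves the time bound.

**Conventions.** Call a quantity *moderate* if it is at most $2^{\operatorname{poly}(N,\log(C/\delta))}$, uniformly in $X$, $b$, $\theta$ and the $a_{ij}$. Write $u\lesssim v$ if the size of $u$ is at most a moderate multiple of $v$. Determinants of polynomial order with moderate entries are moderate.

**A good seed.** Condition on integers satisfying Lemma 4. Define the polynomials

$$Q_h^y=\Pi\sum_ih_if_i^y,$$

of degree at most $d+2mN$. Let $\mathcal P$ consist of $F_1$ and all nonzero coordinates of $Q_h^x$, for $h\in\mathbb Z^\kappa$ with $\|h\|_2\le2^\kappa H$. This family depends on neither $\theta$ nor $b$. Its total number of complex roots is at most some moderate $M\ge1$.

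With probability at least $1-\delta/2$, the seed is at distance at least $\gamma=\delta/(4M)$ from all these roots. Assume this. Each root $\zeta$ then satisfies $1+|\zeta|\le2+|\theta-\zeta|\le(3/\gamma)|\theta-\zeta|$. Factoring into linear terms gives

$$\|p\|_1\le(3/\gamma)^{\deg p}\,|p(\theta)|\lesssim|p(\theta)|\qquad(p\in\mathcal P).\tag{4}$$

The rest of the proof is deterministic and holds for every $b$.

**The selected relations generate $h^*$.** Since $\|s_i\|_\infty\le N$, every $h$ satisfies

$$\Big\|\sum_ih_i(\tilde\theta)\tilde s_i-\sum_ih_i(\theta)s_i\Big\|_\infty\le(1+dN)\,\|h\|_1\,\eta.\tag{5}$$

As $\sum_ih_i^*(\theta)s_i=0$, the lattice vector of $h^*$ has length at most $H$. A lattice vector whose last nonzero basis coefficient has index $l$ has length at least $\|w_l^\perp\|_2$. So $k$ exists, and $h^*$ is an integer combination of the selected $h^{(l)}$.

The selected lattice vectors have length at most $2^\kappa H$, and their polynomial parts are linearly independent. By Cramer's rule, the coefficients of this combination are moderate. The same length bound and (5) give $Q_h^x(\theta)\lesssim\eta$ for every selected $h$. By (4),

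$$\|Q_h^x\|_1\lesssim\eta\qquad\text{for every selected }h.\tag{6}$$

**Only negligible elements are missed.** If $a\in B_i$, then $(T+a)^2$ divides $h_i^*$. Lemma 4(i) therefore gives $B_i\subset\{a_{i1},\dots,a_{iN}\}$.

The principal part of $Q_h^x/\Pi$ at $-a_{ij}$ has coefficients

$$h_i(-a_{ij})\,x_j\qquad\text{and}\qquad h_i'(-a_{ij})\,x_j.$$

For selected $h$, both are $\lesssim\eta$ by (6). Indeed, $\Pi/(T+a_{ij})^2$ has a nonzero integer value and a moderate derivative at that point. If $a_{ij}\notin B_i$, then for some selected $h$ one of the integers $h_i(-a_{ij})$, $h_i'(-a_{ij})$ is nonzero. Hence

$$a_{ij}\notin B_i\quad\Longrightarrow\quad x_j\lesssim\eta.\tag{7}$$

**The linear program has a small optimum.** View its variables as arrays $y_{ij}$ that vanish when $a_{ij}\notin B_i$. Let $y^\circ$ be the array $x$ with those entries set to zero. By (6) and (7), $Q_h^{y^\circ}\lesssim\eta$ for every selected $h$.

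Long division by the monic polynomial $\Pi$ increases coefficients by a moderate factor, so $\sum_ih_if_i^{y^\circ}\lesssim\eta$. For feasible $y$, each coordinate of $f_i^y$ is $2N$-Lipschitz on $[0,1]$. Together with (7), this gives $f_i^{y^\circ}(\tilde\theta)-\tilde s_i\lesssim\eta$. So the optimum is $\lesssim\eta$.

Let $\hat y$ be an optimizer. Since $h^*$ is a moderate combination of the selected relations,

$$Q_{h^*}^{\hat y}\lesssim\eta,\qquad f_i^{\hat y}(\theta)-s_i\lesssim\eta.\tag{8}$$

**The optimizer is close to $X$.** In each channel, $y\mapsto Q_{h^*}^y$ is given by an integer matrix of polynomial size with moderate entries. The product of its squared nonzero singular values is a positive integer, and each singular value is moderate. So its least nonzero singular value has a moderate reciprocal.

By Lemma 4(ii), its kernel consists of the arrays that do not depend on $i$. The first bound in (8) therefore gives a matrix $Y$, with rows $y_j$, such that $\hat y_{ij}-y_j\lesssim\eta$ for all $i,j$. The second bound then gives $Z(\theta)(Y-X)\lesssim\eta$.

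Finally, $F_1$ is a nonzero integer polynomial, so (4) shows that $1/|F_1(\theta)|$ is moderate. Hence $Z_{-1}(\theta)^{-1}$ is moderate, and $Y-X\lesssim\eta$. The returned vectors are the $\hat y_{1j}$ in some order, and $\hat y_{1j}-x_j\lesssim\eta$. The two excluded events have total probability at most $\delta$. ∎
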